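\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CP}{\operatorname{CP}}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Q}{\mathcal Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\let\hat\widehat
\let\tilde\widetilde
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The price of an unknown error covariance for one edge\\ in the Gaussian Kronecker sum model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe one $n\times m$ Gaussian matrix $X=Z_1A^{1/2}+B^{1/2}Z_2$, where $B$ is the unknown covariance of the measurement errors, $\tr(A)=m$, and $\Theta=A^{-1}$ has at most $d$ nonzero entries per column. Zhou, Park and Shedden showed that the known trace can stand in for the error covariance when $\Theta$ is estimated in the operator norm. We show that it cannot do so for a single entry. Suppose that $A$, $\Theta$ and $B$ have bounded operator norms and that $2\le d\le m\le n^{1-\eta}$ for a fixed $\eta>0$. Then the minimax rate for an off-diagonal entry of $\Theta$ is
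\[
\frac1{\sqrt n}+\frac{d}{n\{1+(1-d/m)^2\log n\}} .
\]
If $B$ is known, or is known to be a multiple of the identity, the rate is $n^{-1/2}$ for every $d$. With $B$ unknown and $d\le m/2$, root-$n$ estimation is possible exactly when $d=O(\sqrt n\log n)$. The lower bound already holds for testing whether an edge is absent. It comes from exchanging a random perturbation of $B$ for one of $A$, and then rounding $A$ so that its inverse is sparse. The matching estimator is a shifted inverse of the Gram matrix, whose shift is calibrated on one sparse column.
\end{abstract}

\section{Introduction}
A graphical model is usually read one edge at a time: one wants to know whether two given variables are conditionally dependent, and how strongly. For independent observations without measurement error, the accuracy with which this can be decided is known in the main regimes \cite{RSZZ}. In spatio-temporal experiments, however, the measurements carry errors that are correlated across observations, and this correlation is rarely known.

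The Kronecker sum covariance model \cite{RZ,PSZ,ZPS} describes such data by
\begin{equation}\label{model}
X=Z_1A^{1/2}+B^{1/2}Z_2\in\R^{n\times m},\qquad
\operatorname{Cov}(\operatorname{vec}X)=A\otimes I_n+I_m\otimes B .
\end{equation}
The first term is the signal and the second is the error. We take $Z_1,Z_2$ independent with i.i.d.\ $N(0,1)$ entries. Only one matrix is observed, and the target is $\Theta=A^{-1}=(\theta_{kl})$. The pairs $(A,B)$ and $(A+tI,B-tI)$ give the same law, so a normalization is needed.
\begin{enumerate}
\item[(A1)] We have $\tr(A)=m$. The mean error variance $\tau=\tr(B)/n$ is then estimated by
\[
\hat\tau=(\tr(S)/m-1)_+,\qquad\text{where } S=X^TX/n .
\]
\end{enumerate}
Zhou, Park and Shedden \cite{ZPS} run nodewise regressions on $S-\hat\tau I$, allowing subgaussian $Z_1,Z_2$. For bounded spectra and $d$-sparse columns they obtain an error of order $\sqrt{d\log m/n}$ in each regression and $d\sqrt{\log m/n}$ in the operator norm. These are the rates of Loh and Wainwright \cite{LW}, who assume independent errors with a known covariance. At this resolution, nothing about $B$ is needed beyond $\tau$.

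\noindent{\bf The rate for one edge.}
We ask how far these bounds can be improved for a single entry. We assume bounded spectra and $m\le n^{1-\eta}$. Without measurement error this regime is easy, because a rescaled inverse of $S$ estimates each entry at the rate $n^{-1/2}$, with no sparsity. The same rate holds if $B$ is known (Proposition~\ref{oracle}). With $B$ unknown, we prove that the minimax rate is $n^{-1/2}+\delta$, where
\begin{equation}\label{delta}
\delta=\frac{d}{n\{1+(1-d/m)^2\log n\}} .
\end{equation}
Thus $\delta\asymp d/(n\log n)$ for $d\le m/2$, and $\delta=m/n$ for $d=m$.

The obstruction is the spread of the eigenvalues of $B$, which (A1) does not determine. This spread inflates the noise in $S$, and inversion turns the extra noise into a bias of order $m/n$. To remove the bias one must tell the extra noise from a large number of weak edges. The zeros of $\Theta$ make this possible only to the accuracy \eqref{delta}.

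\section{Models and methods}\label{sec:methods}
Fix $M\ge2$ and $\eta\in(0,1/2]$. In addition to (A1) we use the following conditions.
\begin{enumerate}
\item[(A2)] $M^{-1}I\preceq A\preceq MI$ and $0\preceq B\preceq MI$.
\item[(A3)] $2\le d\le m\le n^{1-\eta}$.
\end{enumerate}
Let $\G_d$ be the set of pairs $(A,B)$ that satisfy (A1) and (A2) and for which every column of $\Theta$ has at most $d$ nonzero entries.

All of our estimators belong to a one-parameter family. For real $z$ let
\[
G_z=(S-zI)^{-1},\qquad \Pi_z=XG_zX^T/n,\qquad
\alpha_z=1-\tr(\Pi_z)/n,\qquad \hat\Theta_z=\alpha_zG_z .
\]
The correct shift is the solution $z_\circ$ of
\begin{equation}\label{zo}
z=\tau-\tr(B\Pi_z)/n,\qquad z\in\mathcal I:=[\tau-1/(4M),\,\tau+1/(4M)].
\end{equation}

\begin{proposition}\label{oracle}
Suppose (A1)--(A3) hold and $n$ is large. Let $u,v$ be unit vectors and $1\le x\le3\log n$. With probability at least $1-Ce^{-x}$, equation \eqref{zo} has a unique solution, and
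\[
|z_\circ-\tau|\le Cm/n,\qquad |\hat\tau-\tau|\le C\sqrt{x/(nm)},\qquad
|v^T(\hat\Theta_z-\Theta)u|\le C\bigl(\sqrt{x/n}+|z-z_\circ|\bigr)
\]
for all $z\in\mathcal I$. No sparsity is needed.
\end{proposition}
If $B$ is known, $z_\circ$ can be computed. If $B=\tau I$ with $\tau$ unknown, then \eqref{zo} reads $z=\tau\alpha_z$, and we may replace $\tau$ by $\hat\tau$. In both cases every entry is estimated at the rate $n^{-1/2}$.

\subsection{Estimating the shift}
For a general unknown $B$ we estimate $z_\circ$ from the first column of $\hat\Theta_z$, which is approximately a sparse vector plus Gaussian noise. We need a quadratic form in that noise.

Put $L=\lceil8/\eta\rceil+1$ and $\omega^2=\beta n\log n$, where $\beta=\beta(M,\eta)>0$ is small. Let $\phi$ be the polynomial of degree at most $3L$ such that
\begin{equation}\label{phi}
\int_{-1}^1\phi(t)t^j\,dt=1\{j=1\},\qquad0\le j\le3L .
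\end{equation}
It is odd. For $y\in\R^m$ and a symmetric matrix $W$, define a real symmetric matrix by
\[
\T(y,W)_{kl}=-W_{kl}-\iint_{[-1,1]^2}\phi(t)\phi(t')\,
e^{\,\mathrm i(ty_k+t'y_l)-(t^2W_{kk}+2tt'W_{kl}+t'^2W_{ll})/2}\,dt\,dt' .
\]
The Gaussian characteristic function gives
\begin{equation}\label{heat}
\E\,\T(y+g,W)=W_1+\T(y,W+W_1)\qquad\text{for } g\sim N(0,W_1).
\end{equation}
We will see that the last term is small when $y$ is sparse and $W$ is close to $-W_1$. So $\T$ refines a rough estimate of the noise covariance.

\noindent\textsc{Algorithm 1: Input $X$, $d$, $M$, $\eta$}

\noindent\textbf{(0)} If $d<\sqrt n$, raise $d$ to $\min\{m,\lceil\sqrt n\rceil\}$. Set $p=d/m$. If $1-p<(\log n)^{-1/2}$, return $\hat\Theta_{\hat\tau}$.

\noindent\textbf{(1)} Let $\hat G=G_{\hat\tau}$, $\hat y=\hat Ge_1$, $\hat b=\hat y^TS\hat y$ and $V_s=(\hat b\hat G+s\hat G^2)/n$. Define
\[
\Xi(s)=\frac1m\sum_{k=1}^m\int_{-1}^1(1-|t|)\cos(t\omega\hat y_k)\,e^{t^2\omega^2(V_s)_{kk}/2}\,dt .
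\]
Let $\hat s$ be the smallest $s\in[0,2M^4]$ with $\Xi(s)\ge1-p-n^{-\eta/4}$, and set $\hat V=V_{\hat s}$.

\noindent\textbf{(2)} Set $\Q(y)=\omega^{-2}\T(\omega y,-\omega^2\hat V)$ if $p\le1/2$, and $\Q(y)=\hat V$ if $p>1/2$.

\noindent\textbf{(3)} With $y_z=\hat\Theta_ze_1$, define
\[
\Lambda(z)=y_z^T(S-\hat\tau I)y_z-e_1^Ty_z+\ip{S+(\hat\tau-2z)I,\ \Q(y_z)} .
\]
Let $\hat z$ minimize $|\Lambda|$ on $\mathcal J=\{z:|z-\hat\tau|\le n^{-\eta/2}\}$, and return $\hat\Theta=\hat\Theta_{\hat z}$.

If some step is undefined, the algorithm returns $0$.

\subsection{Notation and organization}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\ip{N,W}=\tr(N^TW)$. The entrywise product is $N\circ W$, and $\|N\circ W\|\le\|N\|\|W\|$ by Schur's inequality. Let $E_{kl}=e_ke_l^T+e_le_k^T$, $p=d/m$ and $\gamma=m/n$. The symmetric $k\times k$ matrix $H_k$ has independent centered Gaussian entries, with variance $1$ above the diagonal and $2$ on it. The compound Poisson law with finite L\'evy measure $\nu$ is $\CP(\nu)$. Its $r$th cumulant is $\int x^r\,d\nu$.

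Constants $c,C$ depend only on $M$ and $\eta$ unless stated otherwise, and $n$ is always large. We write $\xi\prec a$ if $\|\xi\|_{L^q}\le n^\epsilon a$ for every fixed $q\ge1$ and $\epsilon>0$ once $n$ is large. This relation is preserved by products and by maxima over polynomially many indices. It implies $\mathbb P(|\xi|>n^\epsilon a)=O(n^{-D})$ for all fixed $\epsilon,D>0$.

\noindent{\bf Organization.}
Section~\ref{sec:theory} states the two theorems and derives them from a few lemmas. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lemmas for the lower and the upper bound. Section~\ref{sec:end} concludes.

\section{Theoretical properties}\label{sec:theory}

\begin{theorem}\label{lower}
For every $\varepsilon>0$ there are $c>0$ and $n_0$, depending only on $\varepsilon$ and $\eta$, such that the following holds under (A3) for $n\ge n_0$. Let
\begin{align*}
\mathcal H_0&=\{(A,B)\in\G_d:\ \theta_{12}=0,\ \tfrac12I\preceq B\preceq\tfrac32I\},\\
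\mathcal H_1&=\{(A,B)\in\G_d:\ \theta_{12}\ge c(n^{-1/2}+\delta),\ B=I\}.
\end{align*}
Then every test $\varphi(X)\in[0,1]$ satisfies
\[
\sup_{\mathcal H_0}\E\varphi+\sup_{\mathcal H_1}\E(1-\varphi)\ge1-\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{upper}
Suppose (A1)--(A3) hold, $n$ is large, and the first column of $\Theta$ has at most $d$ nonzero entries. For all unit vectors $u,v$ and $1\le x\le3\log n$, the output of Algorithm~1 satisfies
\[
\mathbb P\Bigl(|v^T(\hat\Theta-\Theta)u|>C\bigl(\sqrt{x/n}+\delta\bigr)\Bigr)\le Ce^{-x}.
\]
\end{theorem}

\begin{corollary}
Under (A3), for large $n$,
\[
\inf_{\hat\theta}\ \sup_{(A,B)\in\G_d}\E|\hat\theta-\theta_{12}|\asymp n^{-1/2}+\delta .
\]
\end{corollary}
The lower bound follows by thresholding $\hat\theta$ to obtain a test. For the upper bound, clip $\hat\Theta_{12}$ to $[-M,M]$ and integrate the tail.

\begin{remark}
The matrices in Theorem~\ref{lower} are well conditioned and satisfy conditions (A1)--(A3) of \cite{ZPS}. The lower bound therefore applies to their subgaussian model, which contains the Gaussian one. For example, take $m=n^{0.9}$ and $d=n^{0.8}$. Their nodewise rate is $n^{-0.1}\sqrt{\log n}$. For one entry in the Gaussian model, this can be improved to $n^{-0.2}/\log n$ and no further, while knowledge of $B$ would give $n^{-1/2}$.
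\end{remark}

\begin{remark}
The alternatives in Theorem~\ref{lower} have independent errors. So a confidence interval for $\theta_{12}$ with $95\%$ coverage over $\G_d$ must have length at least $c(n^{-1/2}+\delta)$, with probability at least $0.8$, at some parameter with $B=I$. On the other side, one sparse column suffices for the whole matrix. A union bound in Theorem~\ref{upper} gives $\max_{k,l}|\hat\Theta_{kl}-\theta_{kl}|=O_P(\sqrt{\log m/n}+\delta)$.
\end{remark}

\subsection{Proof sketch of Theorem~\ref{lower}}\label{sec:sketch}
This subsection gives the construction and states the lemmas. Fix a test $\varphi$ and let $F(A,B)=\E_{A,B}\varphi$. Set $F=0$ unless $A$ and $B$ are positive definite. The Gaussian Fisher information in a direction $U$ is at most $Cn\|U\|_F^2$ when $A\succeq I/4$. This holds for perturbations of $A$ and, since $m\le n$, of $B$. In particular,
\begin{equation}\label{tv}
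|F(A,B)-F(A',B)|\le C\sqrt n\,\|A-A'\|_F\qquad\text{for } A,A'\succeq I/4 .
\end{equation}
The first lemma says that a random perturbation can be moved from $B$ to $A$.

\begin{lemma}\label{exchange}
If $m\le n$, $\frac12I\preceq A\preceq2I$ and $\sigma\le1/(32\sqrt n)$, then
\[
|\E F(A+\sigma H_m,I)-\E F(A,I+\sigma H_n)|\le n^Ce^{-n}.
\]
\end{lemma}
Adding $\sigma H_m$ to $A$ moves $\Theta$ by about $\sigma^2\tr(\Theta)\Theta^2$ on average, and this separates the hypotheses. It also makes $\Theta$ dense. We restore sparsity in $L$ rounds. The first round replaces the Gaussian entries by sparse ones with the same low moments. Inversion then creates small dense terms, and each later round absorbs those left by the round before.

\noindent{\bf Parameters.}
Section~\ref{sec:prooflower} reduces the theorem to the case
\begin{equation}\label{range}
d\ge\sqrt n,\qquad1-p\ge(\log n)^{-1/2},\qquad m\sigma^2\ge n^{-1/2},
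\end{equation}
with $\sigma$ as follows. Let $K$ be the least integer above $10\log n$ that is twice an odd number. For a small absolute constant $c_1$ and a small $c_2=c_2(\varepsilon)$, put
\[
h_\ell=\frac{c_1\,n^{-(\ell-1)\eta/4}}{\sqrt{nK}}\quad(1\le\ell\le L),\qquad
\sigma^2=\frac{c_2\,p\,h_1^2}{(1-p)^2},\qquad
\lambda=\frac p{\log n},\qquad\rho=\sqrt{d/n}.
\]
Then $m\sigma^2\asymp c_2\delta$, $n\sigma^2\le c_2$, $\sqrt d\,h_1\le\rho\le n^{-\eta/2}$ and $h_1\le n^{-1/2}\le\rho^2=p\gamma$. The constants $C$ below do not depend on $c_2$.

\begin{lemma}\label{weights}
There are numbers $w_j=w_{-j}$, $1\le|j|\le K$, with $|w_j|\le4/j^2$ and $\sum_jw_jj^r=1\{r=0\}$ for all integers $-1\le r\le K$.
\end{lemma}
Let $\nu_\pm$ give mass $\sigma^2(w_j)_\pm/(jh_1)^2$ to the point $jh_1$, where $(\cdot)_\pm$ are the positive and negative parts. For $\ell\ge2$ and $|a|\le\lambda h_\ell$, let $\nu_{\ell,a}$ give mass $\lambda|w_j/j|+aw_j/(jh_\ell)$ to the point $jh_\ell$. These measures are nonnegative, and $\nu_\pm$ and $\nu_{\ell,0}$ are symmetric. For $1\le r\le K$,
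\begin{equation}\label{cumul}
\int x^r\,d(\nu_+-\nu_-)=\sigma^21\{r=2\},\qquad
\int x^r\,d(\nu_{\ell,a}-\nu_{\ell,0})=a\,1\{r=1\}.
\end{equation}
The measures $\nu_\pm$ have mass at most $Cp\log n$ and second moment at most $C\sigma^2$. The measure $\nu_{\ell,a}$ has mass at most $C\lambda$.

\noindent{\bf The base point.}
Let $\Theta_0=\kappa(I+\frac14E_{13}+\frac14E_{23})$ with $\kappa=1+2/(7m)$, and $A_0=\Theta_0^{-1}$. Then $\tr(A_0)=m$, the spectrum of $A_0$ lies in $[0.7,1.6]$, $(\Theta_0)_{12}=0$ and $(\Theta_0^2)_{12}=\kappa^2/16$. The matrix $\Theta_0$ is block diagonal, with blocks $\{1,2,3\},\{4\},\dots,\{m\}$. Call a position $(k,l)$ \emph{off-block} if $k$ and $l$ lie in different blocks. Define
\[
R(U)=\sum_{r=2}^L(-1)^rU(\Theta_0U)^{r-1},\qquad
\Psi(U)=\Theta_0-\Theta_0\{U-R(U)\}\Theta_0 .
\]
Thus $\Psi(U)$ is the Taylor polynomial of degree $L$ of $(A_0+U)^{-1}$.

\noindent{\bf The reference perturbation.}
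A \emph{$\nu$-matrix} is a symmetric matrix with zero diagonal and i.i.d.\ $\CP(\nu)$ entries above it. Let $U_*=s_0A_0E_{12}A_0$, where the number $s_0$ is chosen in Lemma~\ref{edge}. Under hypothesis $i\in\{0,1\}$, let $J_1$ be the sum of $U_*$, a $\nu_-$-matrix and $i\sigma H_m$. For $\ell\ge2$, let $J_\ell$ be a $\nu_{\ell,0}$-matrix. All of these ingredients are independent. Write $U^{(i)}=J_1+\dots+J_L$, so that $U^{(1)}$ has the law of $U^{(0)}+\sigma H_m$.

\noindent{\bf The rounded perturbation.}
Let $Y_1$ be a $\nu_-$-matrix if $i=0$ and a $\nu_+$-matrix if $i=1$. Put $\tilde J_1=U_*+Y_1+i\sigma\operatorname{diag}(H_m)$. Write $\tilde U_\ell=\tilde J_1+\dots+\tilde J_\ell$ and $\tilde U_0=0$. For $\ell=2,\dots,L$, set
\[
D_\ell=R(\tilde U_{\ell-2})-R(\tilde U_{\ell-1}),\qquad
a_{\ell,kl}=(D_\ell)_{kl}\,1\{|(D_\ell)_{kl}|\le\lambda h_\ell\}.
\]
Given the earlier rounds, draw $(Y_\ell)_{kl}\sim\CP(\nu_{\ell,a_{\ell,kl}})$ independently for $k<l$, and let $(\tilde J_\ell)_{kl}=(Y_\ell)_{kl}-a_{\ell,kl}$. Both matrices are symmetric with zero diagonal. Finally, let $\tilde U^{(i)}=\tilde U_L$ and
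\begin{equation}\label{thetaprime}
\Theta'=\Theta_0-\Theta_0\{\tilde U_L-R(\tilde U_{L-1})\}\Theta_0
=\Theta_0-\Theta_0\Bigl\{\tilde J_1+\sum_{\ell=2}^L(\tilde J_\ell+D_\ell)\Bigr\}\Theta_0 .
\end{equation}

The next three lemmas assume \eqref{range} and hold for $i=0,1$.

\begin{lemma}\label{edge}
One can choose $s_0\prec\rho^2$, the same for both hypotheses, so that $\Psi(\tilde U^{(i)})_{12}$ has mean $i\,m\sigma^2(1/16+o(1))$ and variance at most $C\sigma^2+o(1/n)$.
\end{lemma}

\begin{lemma}\label{sparse}
With probability $1-o(1)$, every column of $\Theta'$ has at most $d$ nonzero entries, $\|\tilde U^{(i)}\|\le n^{-\eta/4}$, and both $\|\Theta'-\Psi(\tilde U^{(i)})\|_F$ and $\|\Theta'^{-1}-A_0-\tilde U^{(i)}\|_F$ are at most $1/n$.
\end{lemma}

\begin{lemma}\label{swap}
Let $H_m'$ be an independent copy of $H_m$. Uniformly in $\varphi$,
\[
\E F\bigl(A_0+\tilde U^{(i)}+(1-i)\sigma H'_m,\,I\bigr)=\E F(A_0+U^{(1)},I)+o(1).
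\]
\end{lemma}

\subsection{Proof of Theorem~\ref{lower}}\label{sec:prooflower}
Take $B=I$, and compare $A=I$ with $A=I-cn^{-1/2}E_{12}$. By \eqref{tv}, this proves the theorem when $\delta\le C_1n^{-1/2}$, for any fixed $C_1$.

Now let $\delta>C_1n^{-1/2}$. If $1-p<(\log n)^{-1/2}$, lower $d$ to $\lfloor m-m(\log n)^{-1/2}\rfloor$. This shrinks $\G_d$ and changes $\delta$ by a bounded factor. Since $\delta\le d/n$ and $m\sigma^2\asymp c_2\delta$, condition \eqref{range} holds once $C_1=C_1(c_2)$ is large.

Under $i=0$, obtain $\Theta''$ from $\Theta'$ by setting the entries $(1,2)$ and $(2,1)$ to zero, and take $B=I+\sigma H_n$ with an independent $H_n$. Under $i=1$, take $\Theta''=\Theta'$ and $B=I$. In both cases let
\[
A=m\,\Theta''^{-1}/\tr(\Theta''^{-1}).
\]
Then (A1) holds exactly, and the rescaling preserves zeros.

We have $\tr(A_0+\tilde U^{(i)})-m=\tr(U_*)+i\sigma\tr(H_m)$. Here $\tr(H_m)$ has variance $2m$, and $|\tr U_*|/\sqrt m\prec\rho^2/\sqrt m\le\sqrt{\gamma/n}$. Lemmas~\ref{edge} and~\ref{sparse} and Chebyshev's inequality now show that, with probability at least $1-\varepsilon/8$, the pair $(A,B)$ lies in $\G_d$, $\|B-I\|\le1/2$, and
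\[
\|A-A_0-\tilde U^{(i)}\|_F+|\theta_{12}-\E\Psi(\tilde U^{(i)})_{12}|\le C_\varepsilon\sigma+o(n^{-1/2}).
\]
Recall that $\sigma\le\sqrt{c_2/n}\le\sqrt{c_2}\,m\sigma^2$. For small $c_2$, the pair therefore lies in $\mathcal H_i$ on this event. Indeed, $\theta_{12}=0$ under $i=0$, and $\theta_{12}\ge m\sigma^2/32$ under $i=1$. By \eqref{tv}, again for small $c_2$,
\begin{align*}
\sup_{\mathcal H_0}\E\varphi&\ge\E F(A_0+\tilde U^{(0)},I+\sigma H_n)-\varepsilon/3,\\
\inf_{\mathcal H_1}\E\varphi&\le\E F(A_0+\tilde U^{(1)},I)+\varepsilon/3 .
\end{align*}
Apply Lemma~\ref{exchange} conditionally on $\tilde U^{(0)}$, and then Lemma~\ref{swap}. Both expectations on the right equal $\E F(A_0+U^{(1)},I)+o(1)$, which proves the theorem. \qed

\subsection{Proof of Theorem~\ref{upper}}
Raising $d$ in step (0) changes $n^{-1/2}+\delta$ by a bounded factor. If the algorithm stops at step (0), then $\delta\asymp m/n$, and Proposition~\ref{oracle} with $z=\hat\tau$ gives the result. Otherwise we use the following lemma.

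\begin{lemma}\label{equation}
Suppose the conditions of Theorem~\ref{upper} hold, $d\ge\sqrt n$ and $1-p\ge(\log n)^{-1/2}$. With probability at least $1-Ce^{-x}$, we have $z_\circ\in\mathcal J\subset\mathcal I$, $\Lambda'\ge1/(2M^2)$ on $\mathcal J$, and $|\Lambda(z_\circ)|\le C(\sqrt{x/n}+\delta)$.
\end{lemma}
Since $|\Lambda(\hat z)|\le|\Lambda(z_\circ)|$, we get $|\hat z-z_\circ|\le4M^2|\Lambda(z_\circ)|$. The theorem follows from Proposition~\ref{oracle}. \qed

\subsection{Related work and discussions}
For error-free data, Ren, Sun, Zhang and Zhou \cite{RSZZ} found the rate $n^{-1/2}+d\log m/n$ for one entry when $m\ge d^\nu$ with $\nu>2$ and $d\le cn/\log m$. Under (A3), the condition $m\ge d^\nu$ forces $d\log m=o(\sqrt n)$, so their lower bound gives only $n^{-1/2}$. Belloni, Chernozhukov and Kaul \cite{BCK} construct root-$n$ confidence intervals in errors-in-variables regression and graphical models. They assume independent observations, a known or separately estimated error covariance, and $d\log(nm)=o(\sqrt n)$, and they allow $m>n$ and subgaussian data. The bounds in \cite{RZ,PSZ,ZPS} allow dependent errors, but concern whole coefficient vectors or matrices. We know of no earlier matching bounds for one entry in model \eqref{model} with sparse $\Theta$.

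Efron \cite{Efron} observed that the sample correlations among rows and among columns have the same spread, because $\|X^TX\|_F=\|XX^T\|_F$. Lemma~\ref{exchange} turns this identity into a statement about the full law of $X$. It is a Gaussian analogue of \'Asgeirsson's mean value theorem for the ultrahyperbolic equation \cite{Asg}.

The logarithm in \eqref{delta} has the same origin as in estimating the noise variance of a sparse Gaussian sequence. With $k$ nonzero means among $N$, and $\sqrt N<k<N/2$, the rate there is $k/\{N\log(1+k/\sqrt N)\}$ \cite{CCNT,KG}. Step (1) of Algorithm~1 adapts the Fourier method of these papers and of Jin and Cai \cite{JC}. Priors with matching moments are also a standard tool \cite{LNS,CL}. The sequence-model results do not apply directly, for two reasons. In the lower bound, the noise is added to $A$ while the sparsity is imposed on $A^{-1}$, which calls for the successive rounds. In the upper bound, the noise in a column has an unknown, nondiagonal covariance, which calls for the transform $\T$. Correcting bias by a scalar shift goes back to Nagar's $k$-class estimators \cite{Nagar}.

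\section{Proof of Lemmas~\ref{exchange}--\ref{swap}}\label{sec:lower}
Fix smooth functions $\chi_k$ from the symmetric $k\times k$ matrices to $[0,1]$, equal to $1$ for $\|U\|\le1/8$ and to $0$ for $\|U\|\ge1/4$, whose first two derivatives are bounded by a polynomial in $k$. They are obtained by mollifying the indicator of $\{\|U\|\le3/16\}$ in each entry at scale $1/(16k)$.

\begin{proof}[Proof of Lemma~\ref{exchange}]
The characteristic function of $X$ at $Y\in\R^{n\times m}$ is
\[
\exp\{-\tfrac12\ip{A,Y^TY}-\tfrac12\ip{B,YY^T}\}.
\]
Let $\Delta_A,\Delta_B$ be the Laplacians on symmetric matrices for the Frobenius inner product. They multiply this function by $\|Y^TY\|_F^2/4$ and $\|YY^T\|_F^2/4$, which are equal. Fourier inversion gives $\Delta_AF=\Delta_BF$ for $A,B\succ0$.

Let $\bar F(U,U')=\chi_m(U)\chi_n(U')F(A+U,I+U')$. For independent $H_m,H_n$ and $0<t<\sigma^2$, the heat equation gives
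\[
\frac d{dt}\E\bar F\bigl(\sqrt t\,H_m,\sqrt{\sigma^2-t}\,H_n\bigr)
=\E\bigl[(\Delta_U-\Delta_{U'})\bar F\bigr]\bigl(\sqrt t\,H_m,\sqrt{\sigma^2-t}\,H_n\bigr).
\]
The second derivatives of $F$ cancel. What remains is bounded by $n^C$, and vanishes when both arguments have norm below $1/8$. Moreover, $\mathbb P(\|H_k\|\ge4\sqrt n)\le2e^{-n}$ for $k\le n$, by $\E\lambda_{\max}(H_k)\le2\sqrt k$ and Gaussian concentration. Integrate over $t$, and remove the cutoffs at the two endpoints with the same tail bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{weights}]
Let $T_{K/2}$ be the Chebyshev polynomial of the odd degree $K/2$, and let $q(x)=\{2T_{K/2}(x/K)/x\}^2$. This is an even polynomial of degree $K-2$, with $q(0)=1$ and $0\le q(j)\le4/j^2$ for $1\le|j|\le K$. Put
\[
w_j=(-1)^{j+1}q(j)\binom{2K}{K+j}\Big/\binom{2K}{K}.
\]
For $0\le r\le K$, the difference of order $2K$ of $x^rq(x)$ vanishes, which is the claim. The case $r=-1$ holds by symmetry.
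\end{proof}

We record two facts about the construction.

\noindent{\bf Moments.}
By \eqref{cumul}, given the earlier rounds, the entries of $\tilde J_\ell$ on and above the diagonal are independent and have the same first $K$ moments as those of $J_\ell$. Conditioning backwards from round $L$ shows that $(\tilde J_1,\dots,\tilde J_L)$ and $(J_1,\dots,J_L)$ have the same joint moments up to degree $K$. Since $K\to\infty$, every fixed moment of a polynomial of bounded degree can be computed in the reference model.

\noindent{\bf Norms.}
Apart from $U_*$, each entry in round $\ell$ is centered given the earlier rounds. It consists of jumps of size at most $Kh_\ell$ at rate at most $Cp\log n$, a compensating drift, and possibly a Gaussian of variance at most $Cph_\ell^2\log n$. Hence it is $\prec h_\ell$, and its variance is $\prec ph_\ell^2$. For a symmetric matrix $J$ with independent centered entries and $q\ge2$, the matrix Rosenthal inequality \cite[Theorem A.1]{CGT} and symmetrization give
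\[
\bigl\|\,\|J\|\,\bigr\|_{L^q}\le C_q\log m\,\Bigl(\sqrt m\max_{k,l}\|J_{kl}\|_{L^2}+\bigl\|\max_{k,l}|J_{kl}|\bigr\|_{L^q}\Bigr).
\]
Therefore, for $|s_0|\le\rho$,
\begin{equation}\label{norms}
\|J_\ell\|+\|\tilde J_\ell\|\prec\sqrt d\,h_\ell\le\rho,\qquad\|\sigma H_m\|\prec\rho .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{edge}]
We work in the reference model. Since $(\Theta_0U_*\Theta_0)_{12}=s_0$, \eqref{norms} gives $\E\Psi(U^{(0)})_{12}+s_0\prec\rho^2$, uniformly in $|s_0|\le\rho$. The mean is continuous in $s_0$, so it has a zero, and this zero satisfies $s_0\prec\rho^2$.

Expand $\Psi(U^{(0)}+\sigma H_m)-\Psi(U^{(0)})$. The terms that are linear in $H_m$ have mean zero, and
\[
\E\,\Theta_0H_m\Theta_0H_m\Theta_0=\tr(\Theta_0)\Theta_0^2+\Theta_0^3 .
\]
The other terms have degree at least three. They are $\prec\rho^3$, and so have mean $o(m\sigma^2)$. This gives the mean under $i=1$.

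Write $U=U^{(i)}$. Its entries are independent with variance at most $C\sigma^2$, so the linear part of $\Psi(U)_{12}$ has variance at most $C\sigma^2$. Let $f(U)$ be the part of degree at least two. Its gradient is a bounded sum of rank-one matrices, each containing a factor $U$, so $\|\nabla f\|_F\prec\rho$.

Resampling the entry $(k,l)$ changes it by some $x\prec h_1$, and changes $f$ by $x\,\partial_{kl}f$ plus terms of order at least two in $x$. Each of the latter contains a factor $v_k$ or $v_l$, where $v$ is one of the vectors $(\Theta_0U)^j\Theta_0e_1$, $0\le j\le L$. Its remaining factors are $\prec h_1^2$, uniformly in $(k,l)$. Since $\|v\|\prec1$, the Efron--Stein inequality gives
\[
\Var f\prec h_1^2\rho^2+mh_1^4\le2\gamma/n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{sparse}]
By \eqref{norms}, $\|\tilde U_L\|\prec\rho$ and $\|\tilde J_L\|\prec n^{-2}$. Also $\rho^L\le n^{-4}$. The three norm bounds follow from \eqref{thetaprime} and the Neumann series. It remains to prove sparsity.

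\emph{Step 1: no off-block entry is truncated.} We claim that, at every off-block position,
\begin{equation}\label{entry}
(D_\ell)_{kl}\prec p\sqrt\gamma\,h_{\ell-1}.
\end{equation}
We may work in the reference model and, by symmetry, take $l\ge4$. The matrix $D_\ell$ is a bounded signed sum of products
\[
J_{b_1}\Theta_0J_{b_2}\cdots\Theta_0J_{b_r},\qquad2\le r\le L,\qquad\max_jb_j=\ell-1 .
\]
Every entry of $J_b$ is $\prec h_b$, except that entries of $J_1$ in the top block are $\prec\rho^2=p\gamma$.

Let $r=2$. The terms $(J_{b_1})_{kj}(J_{b_2})_{jl}$ with $j\notin\{1,2,3,k,l\}$ are independent and centered, with variance $\prec p^2h_{b_1}^2h_{b_2}^2$. By Rosenthal's inequality, their sum is
\[
\prec(p\sqrt m+1)h_{b_1}h_{b_2}\le2p\sqrt\gamma\,h_{\ell-1}.
\]
There are boundedly many other terms. Each contains an off-block entry and is $\prec p\gamma h_{\ell-1}$.

Let $r\ge3$. Expand the entry as a sum over walks from $k$ to $l$, and split the sum according to the first arrival at $l$. This arrival cannot occur in a factor $\Theta_0$. The walks that first arrive in $J_{b_j}$ contribute
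\[
(v^TJ_{b_j}e_l)\,(\Theta_0J_{b_{j+1}}\cdots\Theta_0J_{b_r})_{ll},\qquad
v^T=e_k^TJ^\circ_{b_1}\Theta_0\cdots J^\circ_{b_{j-1}}\Theta_0,
\]
where $J^\circ$ is $J$ with row and column $l$ set to zero. The vector $v$ has $v_l=0$ and is independent of column $l$ of $J_{b_j}$. By the Marcinkiewicz--Zygmund inequality,
\[
\|v^TJ_{b_j}e_l\|_{L^q}\le C_q\,\bigl\|\,\|v\|\,\bigr\|_{L^q}\max_{k'\ne l}\|(J_{b_j})_{k'l}\|_{L^q}.
\]
Bound all other factors by \eqref{norms}. The contribution is $\prec d^{(r-1)/2}\prod_jh_{b_j}\le\rho^2h_{\ell-1}=p\gamma h_{\ell-1}$. This proves \eqref{entry}.

Now $\lambda h_\ell=pn^{-\eta/4}h_{\ell-1}/\log n$, while $\sqrt\gamma\le n^{-\eta/2}$. So with probability $1-o(1)$, we have $a_{\ell,kl}=(D_\ell)_{kl}$ at all off-block positions in all rounds. By \eqref{thetaprime}, the off-block entries of $\Theta'$ are then those of $-\Theta_0(Y_1+\dots+Y_L)\Theta_0$.

\emph{Step 2: counting.} Fix $k$. The entries $(\Theta_0Y_1\Theta_0)_{kl}$ with $l\notin\{1,2,3,k\}$ are independent. Each is a symmetric compound Poisson variable on $h\mathbb Z$, where $h=\kappa^2h_1/4$, with variance $v\le C\sigma^2$. Its characteristic function is at least $e^{-vt^2/2}$, so its mass at zero is at least
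\[
\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{-vt^2/2}dt\ge\Bigl(1+\frac{Cv}{h^2}\Bigr)^{-1/2}
\ge\Bigl(1+\frac p{4(1-p)^2}\Bigr)^{-1/2}\ge\frac{1-p}{1-p/2}\ge1-p+\frac{p(1-p)}2,
\]
provided $c_2$ is small. In later rounds, each entry of $Y_\ell$ is nonzero with conditional probability at most $C\lambda$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every row of $\Theta'$ has at most
\[
d-\tfrac12d(1-p)+C\sqrt{d\log n}+Cd/\log n+4
\]
nonzero entries. By \eqref{range}, this is at most $d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{swap}]
Let $\|U\|\le1/4$ and $\Sigma=A_0+U+I$. Under the parameter $(A_0+U+xE_{kl},I)$, the rows of $X$ are i.i.d.\ $N(0,\Sigma+xE_{kl})$. After a linear change of variables, only $2n$ independent coordinates depend on $x$. They have variances $1+\mu x$ with $|\mu|\le1$. For complex $a$ with positive real part, the $N(0,a)$ density has $L^1$ norm $(|a|/\operatorname{Re}a)^{1/2}$. Hence $x\mapsto F(A_0+U+xE_{kl},I)$ is holomorphic on $|x|\le1/2$ and bounded there by $e^{Cn|x|^2}$.

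Apply Cauchy's estimate on $|x|=\sqrt{K/n}$. On $|x|\le Kh_1=c_1\sqrt{K/n}$, this function differs from its Taylor polynomial of degree $K$ by at most
\begin{equation}\label{taylor}
e^{CK}\sum_{r>K}c_1^r\le e^{-K}\le n^{-10},
\end{equation}
once $c_1$ is small. Cauchy's estimate also shows that $f(U)=\chi_m(U)F(A_0+U,I)$ has first and second derivatives bounded by $n^C$ in each entry. By \eqref{norms}, it suffices to compare expectations of $f$.

Replace $\tilde J_L$ by $J_L$, then $\tilde J_{L-1}$ by $J_{L-1}$, and so on. At step $\ell$, condition on $H_m'$, on the earlier rounded matrices and on the later reference matrices. At step $1$, condition also on the diagonal, which has the same law in both versions. Apart from $U_*$, the off-diagonal entries of $\tilde J_\ell$ and $J_\ell$ are then the values at time one of independent L\'evy processes. Interpolate by running the first family for time $t$ and the second for time $1-t$, and adding them.

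Let $U_t$ be the resulting total perturbation. Then
\[
\frac d{dt}\E f(U_t)=\sum_{k<l}\E\,\mathcal L_{kl}g_{kl},\qquad g_{kl}(x)=f(U_t+xE_{kl}),
\]
where $\mathcal L_{kl}$ is the difference of the two generators at $x=0$. It is zero for $\ell=1$, $i=0$. For $\ell=1$, $i=1$, and for $\ell\ge2$, it is respectively
\[
\int\{g(x)-g(0)\}\,d(\nu_+-\nu_-)-\frac{\sigma^2}2g''(0),\qquad
\int\{g(x)-g(0)\}\,d(\nu_{\ell,a}-\nu_{\ell,0})-ag'(0),
\]
with $a=a_{\ell,kl}$. By \eqref{cumul}, it annihilates polynomials of degree at most $K$.

If $\|U_t\|\le1/16$, the cutoff equals one throughout $|x|\le Kh_1$. Then \eqref{taylor} gives $|\mathcal L_{kl}g_{kl}|\le Cn^{-10}\log n$. Otherwise $|\mathcal L_{kl}g_{kl}|\le n^C$. The argument for \eqref{norms} gives $\|U_t\|\prec\rho$ uniformly in $t$, so the second case has probability $O(n^{-D})$ for every $D$. Sum over entries and rounds. After all replacements, the perturbation has the law of $U^{(1)}$.
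\end{proof}

\section{Proof of Proposition~\ref{oracle} and Lemma~\ref{equation}}\label{sec:upper}
Put $\epsilon_n=n^{-\eta/2}\ge\sqrt\gamma$. ``With high probability'' means with probability $1-O(n^{-3})$. We use the Hanson--Wright and Gaussian concentration inequalities \cite{Ver} without further comment.

For a unit vector $v$, we have $Xv\sim N(0,(v^TAv)I+B)$. A net argument therefore shows that, for each fixed symmetric $N$ of bounded norm, with high probability,
\begin{equation}\label{conc}
\|X^TNX/n-\{\tr(N)A+\tr(NB)I\}/n\|\le C\epsilon_n .
\end{equation}
Also $|\hat\tau-\tau|\le C\sqrt{x/(nm)}$ with probability at least $1-2e^{-x}$.

Taking $N=I$ gives $S-zI\succeq I/(2M)$ on $\mathcal I$. There the function $\tr(B\Pi_z)/n$ and its derivative are $O(\gamma)$. Hence \eqref{zo} is the fixed-point equation of a contraction, and $|z_\circ-\tau|\le C\gamma$. Moreover, $\|\partial_z\hat\Theta_z\|\le C$ on $\mathcal I$.

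\begin{proof}[Proof of Proposition~\ref{oracle}]
It remains to treat $z=z_\circ$. Let $\theta=\Theta u$, $\psi=u^T\theta$ and $\xi=X\theta$. For every vector $v$, we have $\operatorname{Cov}(Xv,\xi)=(v^Tu)I+(v^T\theta)B$. In particular, $\xi\sim N(0,\Omega)$ with $\Omega=\psi I+\|\theta\|^2B$, whose spectrum is bounded above and below. Gaussian regression gives
\begin{equation}\label{regress}
X=X'+\Omega^{-1}\xi u^T+B\Omega^{-1}\xi\theta^T,\qquad X'\text{ independent of }\xi .
\end{equation}
Let $P$ project onto $\{u,\theta\}^\perp$, so that $XP=X'P$. Let $G'_z$ be the Moore--Penrose inverse of $P(S-zI)P$, and put $\Pi'_z=XG'_zX^T/n$. Both are functions of $X'$.

When we condition on $X'$, we do so on the event that $\|X'\|\le C\sqrt n$ and that \eqref{conc} holds for $N=I$ and $N=\Omega$ after multiplication by $P$ on both sides. This event depends only on $X'$ and has high probability. On it, let $z'\in\mathcal I$ be the fixed point of $z\mapsto\tau-\tr(B\Pi'_z)/n$. Set $\Pi'=\Pi'_{z'}$ and $\alpha'=1-\tr(\Pi')/n$. By block inversion, $G_z-G'_z$ has rank at most two and bounded norm. Thus
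\[
|z'-z_\circ|+|\alpha'-\alpha_{z_\circ}|\le C/n .
\]

Define $\zeta=-G'_{z'}X^T\xi/n$. It is orthogonal to $u$ and $\theta$, and given $X'$,
\begin{equation}\label{V}
\zeta\sim N(0,V),\qquad V=G'_{z'}X^T\Omega XG'_{z'}/n^2,\qquad\|V\|\le C/n .
\end{equation}
By construction,
\begin{equation}\label{normal}
P(S-z'I)(\theta+\zeta)=0,\qquad X(\theta+\zeta)=(I-\Pi')\xi .
\end{equation}
Together with \eqref{regress}, this yields
\[
(S-z'I)(\theta+\zeta)=\frac{(I-P)X'^T(I-\Pi')\xi}n
+\frac{\xi^T\Omega^{-1}(I-\Pi')\xi}n\,u
+\Bigl(\frac{\xi^T\Omega^{-1}B(I-\Pi')\xi}n-z'\Bigr)\theta .
\]
Given $X'$, the first term is a centered Gaussian vector in at most two dimensions, with covariance of norm $O(1/n)$. The coefficient of $u$ has mean $\alpha'$. The coefficient of $\theta$ has mean $\tau-\tr(B\Pi')/n-z'=0$. So the right side is $\alpha'u+O(\sqrt{x/n})$ with probability at least $1-Ce^{-x}$. Multiplying by $G_{z'}$ gives
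\begin{equation}\label{linear}
\|\hat\Theta_{z_\circ}u-\theta-\zeta\|\le C\sqrt{x/n}.
\end{equation}
Finally, $|v^T\zeta|\le C\sqrt{x/n}$ with probability at least $1-2e^{-x}$, by \eqref{V}.
\end{proof}

The next lemma is deterministic.

\begin{lemma}\label{transform}
Let $N,W,W'$ be symmetric, with $\|N\|\le1$ and $\|W\|,\|W'\|\le w$. Let $y,y',v\in\R^m$.
\begin{enumerate}
\item[(a)] If $y$ has at most $d$ nonzero entries, then $|\ip{N,\T(y,W)}|\le Ce^{Cw}(d+mw^L)$.
\item[(b)] For every $y$, we have $|\ip{N,\T(y,W)}|\le Ce^{Cw}m$ and
\[
|\ip{N,\T(y,W)-\T(y',W')}|\le Ce^{Cw}\sqrt m\,(\|y-y'\|+\|W-W'\|_F).
\]
\item[(c)] $\|\T(y,W)v\|\le Ce^{Cw}\{\|v\|+\sqrt m\sum_k|v_k|/(1+|y_k|)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Expanding $e^{-tt'W_{kl}}$ gives
\[
\T(y,W)=-W+\sum_{r\ge0}\frac{W^{\circ r}\circ g_rg_r^T}{r!},\qquad
g_{r,k}=-\mathrm i\int_{-1}^1\phi(t)(\mathrm it)^re^{\mathrm ity_k-t^2W_{kk}/2}dt,
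\]
where $W^{\circ0}$ is the all-ones matrix. The numbers $g_{r,k}$ are real. They and their derivatives in $y_k$ and $W_{kk}$ are bounded by $Ce^{w/2}$, uniformly in $r$. Also,
\[
\ip{N,W^{\circ r}\circ g_rg_r^T}=g_r^T(N\circ W^{\circ r})g_r,\qquad\|N\circ W^{\circ r}\|\le w^r .
\]

(a) The terms with $r>L$ total at most $Ce^{Cw}mw^L$. If $y_k=0$ and $r\le L$, expand $e^{-t^2W_{kk}/2}$ and use \eqref{phi}. This gives $g_{r,k}=1\{r=1\}+O(e^ww^L)$. Hence $\|g_r\|^2\le Ce^{Cw}(d+mw^L)$ for $r\le L$ with $r\ne1$. The term $r=1$ combines with $-W$ to give $\sum_{k,l}N_{kl}W_{kl}(g_{1,k}g_{1,l}-1)$. The row and column sums of $|N_{kl}W_{kl}|$ are at most $w$. So this sum is at most $Ce^{Cw}\sum_k|g_{1,k}-1|\le Ce^{Cw}(d+mw^L)$.

(b) The first bound follows from $\|g_r\|\le Ce^{w/2}\sqrt m$. For the second, differentiate along the segment from $(y,W)$ to $(y',W')$. The derivative of $g_r$ has norm at most $Ce^{w/2}(\|y-y'\|+\|W-W'\|_F)$. The derivatives of $-W$ and of the powers $W^{\circ r}$ contribute at most $Ce^{Cw}\sum_{k,l}|N_{kl}||W_{kl}-W'_{kl}|$. Now use $\|N\|_F\le\sqrt m$.

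(c) We have $W^{\circ r}\circ g_rg_r^T=\operatorname{diag}(g_r)W^{\circ r}\operatorname{diag}(g_r)$, so $\|\T-g_0g_0^T\|\le Ce^{Cw}$. Integration by parts gives $|g_{0,k}|\le Ce^{Cw}/(1+|y_k|)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{equation}]
We use the notation of the proof of Proposition~\ref{oracle} with $u=e_1$, so that $\theta$ has at most $d$ nonzero entries. Note that $m^{-1/2}\le n^{-1/4}\le\epsilon_n$. Write $\lessapprox$ for an inequality up to a factor $n^{C\beta}(\log n)^C$. This absorbs $e^{Cw}$ whenever $w\le C\omega^2/n$. We fix $\beta$ so small that all such factors below are at most $n^{\eta/8}$. Steps 1--3 hold with high probability.

\emph{Step 1: the noise covariance.} Let
\[
b_*=\psi+\tau\|\theta\|^2,\qquad s_*=\psi\tau+\|\theta\|^2\tr(B^2)/n\in[0,2M^4],\qquad
V'_{b,s}=\{bG'_\tau+s(G'_\tau)^2\}/n .
\]
By \eqref{conc}, $|\hat b-b_*|\le C\epsilon_n$ and $\|X^T\Omega X/n-b_*(S-\tau I)-s_*I\|\le C\epsilon_n$. Also $\|\hat G-G'_\tau\|_F\le C$ and $|z'-\tau|\le C\gamma$. Hence, for all $s\in[0,2M^4]$,
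\begin{equation}\label{Vs}
\|V_s-V'_{\hat b,s}\|_F\le C/n,\qquad\|V'_{\hat b,s}-V\|\le C(|s-s_*|+\epsilon_n)/n .
\end{equation}

\emph{Step 2: the estimate $\hat s$.} By \eqref{linear}, $\|\hat y-\theta-\zeta\|\lessapprox\gamma+n^{-1/2}$. As a function of $\hat y$, the statistic $\Xi(s)$ has Lipschitz constant $\lessapprox\gamma^{-1/2}$. So replacing $\hat y$ by $\theta+\zeta$ changes it by $\lessapprox\epsilon_n$.

Next use \eqref{Vs} at $s_*$, together with $n(V_s-V_{s_*})=(s-s_*)\hat G^2$ and $\|\hat G^2-\Theta^2\|\le C\epsilon_n$. These give
\[
\frac1m\sum_k\bigl|n(V_s)_{kk}-nV_{kk}-(s-s_*)(\Theta^2)_{kk}\bigr|\le C\epsilon_n .
\]
So replacing $(V_s)_{kk}$ by $V_{kk}+(s-s_*)(\Theta^2)_{kk}/n$ also costs $\lessapprox\epsilon_n$. Given $X'$, the resulting function of $\zeta$ has mean
\[
\Xi_0(s)=\frac1m\sum_k\int_{-1}^1(1-|t|)\cos(t\omega\theta_k)\,e^{-t^2\beta(\log n)(s_*-s)(\Theta^2)_{kk}/2}\,dt,
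\]
and deviates from it by $\lessapprox m^{-1/2}$. A union bound over a grid of mesh $1/n$ gives $\sup_s|\Xi(s)-\Xi_0(s)|\le n^{-\eta/4}$.

The Fej\'er kernel $\int_{-1}^1(1-|t|)\cos(ty)\,dt$ is nonnegative and equals one at $y=0$. Thus $\Xi_0(s_*)\ge1-p$, and so $\hat s\le s_*$. For $s\le s_*$, bounding the cosine by one gives $\Xi_0(s)\le\{1+c(s_*-s)\log n\}^{-1/2}$. Since $\Xi_0(\hat s)\ge1-p-2n^{-\eta/4}$, we conclude that
\begin{equation}\label{shat}
0\le s_*-\hat s\le\frac{C(p+n^{-\eta/4})}{(1-p)^2\log n}.
\end{equation}

\emph{Step 3: the quadratic form.} Let $N=S+(\hat\tau-2z_\circ)I$. We show that
\begin{equation}\label{quad}
|\ip{N,\Q(y_{z_\circ})}-\zeta^T\{S+(\tau-2z')I\}\zeta|\le C(n^{-1/2}+\delta).
\end{equation}
The matrix $N'=X'^TX'/n+(\tau-2z')I$ is a function of $X'$ and has bounded norm. By \eqref{regress},
\[
N-N'=uv_1^T+v_1u^T+\theta v_2^T+v_2\theta^T+b_0I,\qquad\|v_1\|,\|v_2\|\le C,\quad|b_0|\le Cn^{-1/2}.
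\]
Since $X\zeta=X'\zeta$, the quadratic form in \eqref{quad} equals $\zeta^TN'\zeta=\ip{N',V}+O(\sqrt{m\log n}/n)$. So it suffices to compare $\ip{N,\Q(y_{z_\circ})}$ with $\ip{N',V}$.

If $p>1/2$, then $\Q=\hat V$ and $|\ip{N-N',\hat V}|\le Cn^{-1/2}$. By \eqref{Vs} and \eqref{shat},
\[
|\ip{N',\hat V-V}|\le C\sqrt m/n+C\gamma(|\hat s-s_*|+\epsilon_n)\le C(n^{-1/2}+\delta).
\]

Now let $p\le1/2$. We make three replacements in $\omega^{-2}\ip{N,\T(\omega y_{z_\circ},-\omega^2\hat V)}$.

First, replace $y_{z_\circ}$ by $\theta+\zeta$ and $\hat V$ by $V'_{\hat b,\hat s}$. By Lemma~\ref{transform}(b), \eqref{linear} and \eqref{Vs}, the error is $\lessapprox\sqrt m/n$.

Second, replace $N$ by $N'$. The term $b_0I$ costs $\lessapprox\gamma n^{-1/2}$ by part (b). The terms containing $u=e_1$ cost $\lessapprox\sqrt m/n$ by part (c). For the terms containing $\theta$, note that
\[
\frac{|\theta_k|}{1+\omega|\theta_k+\zeta_k|}\le\omega^{-1}+|\zeta_k|\lessapprox n^{-1/2},
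\]
and that at most $d$ of the $\theta_k$ are nonzero. By part (c), these terms cost $\lessapprox1/n+\sqrt\gamma\,d/n$.

Third, fix $(b,s)$ in a bounded set and condition on $X'$. By part (b) and \eqref{V}, the variable $\omega^{-2}\ip{N',\T(\omega(\theta+\zeta),-\omega^2V'_{b,s})}$ deviates from its mean by $\lessapprox\sqrt m/n$. A grid of mesh $1/n$ and part (b) make this uniform in $(b,s)$. So we may replace the variable by its mean, which by \eqref{heat} is
\[
\ip{N',V}+\omega^{-2}\ip{N',\T(\omega\theta,W)},\qquad W=\omega^2(V-V'_{b,s}).
\]

The errors of the three replacements total at most $C(n^{-1/2}+\delta)$, because $\sqrt\gamma\le n^{-\eta/2}$. At $(b,s)=(\hat b,\hat s)$, \eqref{Vs} and \eqref{shat} give $\|W\|\le C(p+n^{-\eta/4})\le C$. By Lemma~\ref{transform}(a), the remaining bias is at most
\[
C\omega^{-2}\{d+m(p+n^{-\eta/4})^L\}\le\frac{Cd}{n\log n}\le C\delta .
\]
This proves \eqref{quad}.

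\emph{Step 4: the estimating equation.} By \eqref{normal} and $\zeta\perp\theta$, we have $\zeta^T(S-\tau I)\theta=-\zeta^T(S-z'I)\zeta$. Also $\zeta\perp u$. Hence
\[
(\theta+\zeta)^T(S-\tau I)(\theta+\zeta)-u^T(\theta+\zeta)
=\{\theta^T(S-\tau I)\theta-\psi\}-\zeta^T\{S+(\tau-2z')I\}\zeta .
\]
The first term on the right equals $(\|\xi\|^2-\E\|\xi\|^2)/n$, which is $O(\sqrt{x/n})$ with probability at least $1-2e^{-x}$. Combining this with \eqref{linear}, \eqref{quad} and the bound on $\hat\tau-\tau$ gives $|\Lambda(z_\circ)|\le C(\sqrt{x/n}+\delta)$.

With high probability, $|z_\circ-\hat\tau|\le C(\gamma+n^{-1/2})\le\epsilon_n$, so $z_\circ\in\mathcal J\subset\mathcal I$. Uniformly on $\mathcal J$, we have $y_z=\theta+o(1)$ and $\partial_zy_z=\Theta\theta+o(1)$. The derivative of the first two terms of $\Lambda$ is therefore
\[
(2A\theta-u)^T\Theta\theta+o(1)=\|\theta\|^2+o(1)\ge M^{-2}-o(1).
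\]
The derivative of the last term is $O(\gamma)$ if $p>1/2$. If $p\le1/2$, it is $\lessapprox\sqrt\gamma$ by Lemma~\ref{transform}(b). In both cases it is $o(1)$, which completes the proof.
\end{proof}

\section{Conclusion}\label{sec:end}
A known trace makes the Kronecker sum model identifiable, but for inference on one edge it is not equivalent to a known error covariance. For Gaussian data with bounded spectra and $m\le n^{1-\eta}$, the additional cost is the term $\delta$ in \eqref{delta}, up to constants, at every sparsity level.

Several questions remain open. Our upper bound uses Gaussianity and a known bound on $d$, and we have not determined the rate for $m$ comparable to or larger than $n$. The error covariance in our null hypothesis has a dense inverse, so assuming that $B^{-1}$ is also sparse may lower the rate.

\end{document}
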